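# QUADRATIC EIGENVALUE ASSIGNMENT WITH BOUNDED FEEDBACK IS NP-HARD EVEN WHEN ONE PAIR OF EIGENVALUES IS MOVED

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the least norm of a state feedback that moves one conjugate pair of eigenvalues of a vibrating structure and keeps the other eigenvalues, but not necessarily their eigenvectors. For fully actuated structures with positive definite mass and stiffness matrices, approximating this norm within any polynomial factor is shown to be strongly NP-hard. With two inputs and data written in binary, approximation within an exponential factor is NP-hard. Both constructions use ill-conditioned mass matrices. Deciding exactly whether a given bound can be met remains strongly NP-hard for the identity mass matrix and a square input matrix of condition number at most three. In contrast, the decision takes polynomial time if there is one input, or if the moved pair is distinct from the other eigenvalues and the feedback must vanish on their invariant subspace.

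2020 *Mathematics Subject Classification.* 93B52, 93B55, 68Q17, 90C60.

*Key words and phrases.* quadratic eigenvalue assignment, minimum norm feedback, computational complexity.

## 1. Introduction

Let a vibrating structure be modeled by the control system

$$M\ddot x(t)+D\dot x(t)+Nx(t)=Bu(t),\tag{1}$$

where $M,D,N\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$, and $M$ is invertible. The quadratic eigenvalue assignment problem (QEAP) asks for a feedback that gives (1) a prescribed spectrum. Usually only a few eigenvalues have to move, and a small feedback is wanted. Optimization methods for minimum norm partial assignment are developed in [3, 4, 8, 12], under the no spill-over requirement that the remaining eigenvalues keep their eigenvectors. Local methods for first-order systems are given in [11].

The control $u=K_1\dot x+K_2x$, with $K_1,K_2\in\mathbb R^{p\times n}$, leads to the pencil

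$$P_\kappa(s)=s^2M+sD+N-BK(s),\qquad K(s)=K_2+sK_1.\tag{2}$$

Here $\kappa$ collects the entries of both gains, so that $\|\kappa\|^2=\|K_1\|_F^2+\|K_2\|_F^2$. The eigenvalues $\lambda_j(\kappa)$ of (2) are those of $A+\hat B[K_2\ K_1]$, where

$$A=\begin{bmatrix}0&I\\-M^{-1}N&-M^{-1}D\end{bmatrix},\qquad \hat B=\begin{bmatrix}0\\M^{-1}B\end{bmatrix}.\tag{3}$$

Given a self-conjugate list $\hat\lambda_1,\dots,\hat\lambda_{2n}$, Anis, Abdelkader and Mostafa [2] apply a barrier method to the problem

$$\text{(CP)}\qquad \min\ f(\kappa)=\frac12\sum_{j=1}^{2n}|\lambda_j(\kappa)-\hat\lambda_j|^2\quad\text{s.t.}\quad\|\kappa\|^2\le u_b.$$

We order the eigenvalues so that the sum is least. The optimal value of (CP) is zero exactly when $g_*^2\le u_b$, where

$$g_*=\min\{\|\kappa\|:f(\kappa)=0\}$$

is the *least gain*. It is finite for controllable systems [16].

In [2], a partial assignment is made by listing the retained eigenvalues among the desired ones, which leaves their eigenvectors free. Several of the reported gains are smaller than those of the minimum norm methods [4, 12]. This raises a question: how much gain can this freedom save, and can the saving be found efficiently, at least when a single pair is moved? We show that the saving is unbounded and that computing it is NP-hard.

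The closest earlier results restrict individual entries or directions of the gain. Blondel and Tsitsiklis [6] proved NP-hardness of stabilization by state feedback with entrywise interval bounds. Fu [9] proved NP-hardness of pole placement by static output feedback, and output feedback stabilization was recently shown to be NP-hard in [1, 13, 14]. In (CP) the whole state is available and the only constraint is a ball centered at zero. We know of no published hardness result for this setting, even when all eigenvalues move. Sections 2 and 3 use nearly dependent mode shapes, which imitate the limited measurements of output feedback. Section 4 uses a different mechanism, with orthonormal mode shapes.

The article proceeds as follows. Subsections 1.1 and 1.2 contain the basic tools and two tractable cases. Section 2 treats $B=I$, Section 3 treats two inputs, and Section 4 treats $M=I$ with a well-conditioned $B$. Section 5 gives exact examples of the saving.

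**Notations:** Coordinates in $\mathbb R^n$ are numbered $0,\dots,n-1$, with unit vectors $e_j$, and $\mathbf 1_E=\sum_{j\in E}e_j$. Transposition involves no conjugation. For $T\ge2$, the symbol $O_T(\eta)$ denotes a quantity of size at most $T^c\eta$, where $c$ is an absolute constant. For polynomials it applies to each coefficient. Each reduction uses a number $\epsilon=T^{-c_0}$, where $c_0$ is a sufficiently large absolute integer. The exponents $c$ never depend on $c_0$.

### 1.1. Preliminaries

All input matrices, the bound $u_b$, and the real and imaginary parts of the $\hat\lambda_j$ are rational. Hardness is *strong* if all numerators and denominators are bounded by a polynomial in $n$. The following problems are NP-complete; see [10, SP4, SP12, ND16].

- SET SPLITTING: given subsets of $\{1,\dots,r\}$ with two or three elements each, is there a two-coloring in which none of them is monochromatic?
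- PARTITION: given positive integers $t_1,\dots,t_r$, are there signs $\sigma_j$ with $\sum\sigma_jt_j=0$?
- MAX CUT: given a simple graph and an integer $h$, is there a cut with at least $h$ edges?

**Lemma 1.1.** *Let $X=[x_0\ \cdots\ x_{n-1}]$ be real and invertible, and let $\Theta=\operatorname{diag}(\theta_j)$ with $\theta_j>0$. Set*

$$M=X^{-T}X^{-1},\qquad D=0,\qquad N=X^{-T}\Theta X^{-1}.\tag{4}$$

*Then $M$ and $N$ are symmetric positive definite, and (2) has the same eigenvalues as*

$$Q(s)=s^2I+\Theta-X^TBK(s)X.\tag{5}$$

*Moreover, for any vectors $b$ and $c$,*

$$\det(s^2I+\Theta-bc^T)=\prod_j(s^2+\theta_j)\Big(1-\sum_j\frac{b_jc_j}{s^2+\theta_j}\Big).\tag{6}$$

*Proof.* One has $Q=X^TP_\kappa X$, and (6) is the determinant formula for a rank-one update. □

### 1.2. Tractable cases

Suppose that a self-conjugate list of $d$ open-loop eigenvalues is moved, and that none of them equals a retained eigenvalue. Let $\mathcal S$ be the invariant subspace of $A$ belonging to the retained eigenvalues. Denote by $g_{\rm ev}$ the least norm of a solution for which $[K_2\ K_1]$ vanishes on $\mathcal S$. This is the least gain without spill-over. Part (b) below uses the usual parametrization of such gains; see, e.g., [3, 8].

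**Lemma 1.2.** *The following can be decided in polynomial time:*

(a) *whether $g_*^2\le u_b$, if $p=1$;*

(b) *whether $g_{\rm ev}^2\le u_b$, if $d$ is fixed.*

*Proof.* If $p=1$, then $\det P_\kappa$ is affine in $\kappa$. So $g_*$ is the least norm of a solution of a rational linear system.

For (b), let $\chi$ be the monic polynomial whose roots are the moved open-loop eigenvalues. It is rational, being the characteristic polynomial of $A$ divided by the rational factor of the retained eigenvalues. Let the $d$ columns of $Y$ be a rational basis of $\ker\chi(A)^T$. Then $\mathcal S=\ker Y^T$ and $Y^TA=A_1Y^T$ for a rational matrix $A_1$.

The admissible gains are $\Phi Y^T$, and the new eigenvalues are those of $A_1+B_1\Phi$, where $B_1=Y^T\hat B$. Projecting the columns of $\Phi$ onto the range of $B_1^T$ preserves $B_1\Phi$ and does not increase $\|\Phi Y^T\|_F$. Hence one may take $\Phi=B_1^T\Psi$ with $\Psi\in\mathbb R^{d\times d}$. There remains a system of polynomial equations and inequalities of bounded degree in a fixed number of real variables. Its solvability is decidable in polynomial time [15]. □

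## 2. Fully actuated structures

By (6), a gain proportional to $yz^T$ with $B=I$ keeps the eigenvalues of mode $j$ if $x_j^Ty=0$ or $x_j^Tz=0$. The construction below forces every solution of moderate norm to make such a choice for each retained mode. A similar splitting of vectors between two hyperplanes underlies the complement property in phase retrieval [5].

Given an instance $E_1,\dots,E_m\subseteq\{1,\dots,r\}$ of SET SPLITTING, put $n=1+2(2r+m)$ and

$$\mathcal V=\{e_j,\ e_j-e_0:1\le j\le r\}\cup\{\mathbf 1_{E_l}-e_0:1\le l\le m\}.$$

Let $v_1,\dots,v_{n-1}$ list every member of $\mathcal V$ twice, with $v_j=e_j$ for $j\le r$. Let $R\ge n$ be an integer and $\epsilon=R^{-c_0}$. Define

$$\tilde v_j=\begin{cases}e_j,&0\le j\le r,\\ v_j+\epsilon e_j,&j>r,\end{cases}\qquad x_0=e_0,\qquad x_j=\epsilon\tilde v_j\quad(j\ge1).$$

Use (4) with $\theta_j=(j+1)^2$ and $B=I$. The desired eigenvalues are

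$$\mu=-1+\mathrm i,\quad\bar\mu,\quad\pm2\mathrm i,\ \dots,\ \pm n\mathrm i.\tag{7}$$

One has $e_j=\epsilon^{-1}x_j$ for $1\le j\le r$ and $e_j=\epsilon^{-2}x_j-\epsilon^{-1}v_j$ for $j>r$. Thus $X^{-1}$ has integer entries of modulus at most $\epsilon^{-2}$. Consequently, $M$ and $N$ have integer entries of modulus at most $n^3\epsilon^{-4}$.

**Lemma 2.3.** *If the sets can be split, then $g_*\le n$.*

*Proof.* Let $F,F'$ be the color classes. Put $y=e_0+\mathbf 1_F$, $z=e_0+\mathbf 1_{F'}$ and

$$K(s)=-(2s+1)yz^T.$$

Each $E_l$ meets one of the classes in exactly one element, and $\{y_j,z_j\}=\{0,1\}$ for $1\le j\le r$. Hence $(v^Ty)(v^Tz)=0$ for all $v\in\mathcal V$. As $y_j=z_j=0$ for $j>r$, it follows that $(x_j^Ty)(x_j^Tz)=0$ for $j\ge1$. By (6), the only change in the characteristic polynomial is that $s^2+1$ becomes $s^2+2s+2$. Finally,

$$\|\kappa\|=\sqrt5\,\|y\|\|z\|\le\sqrt5\,(r+2)/2\le n.\qquad\square$$

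**Lemma 2.4.** *If some $\kappa$ satisfies $\|\kappa\|\le R$ and $f(\kappa)\le\epsilon^6/2$, then the sets can be split.*

*Proof.* Every number in (7) is within $\epsilon^3$ of a closed-loop eigenvalue. Put

$$G_{jl}(s)=\tilde v_j^TK(s)\tilde v_l,\qquad a(s)=s^2+1-G_{00}(s).$$

These polynomials have coefficients $O_R(1)$. Conjugate (5) by $\operatorname{diag}(1,\epsilon,\dots,\epsilon)$. Then every closed-loop eigenvalue $\lambda$ has a vector $w$ with $\|w\|_\infty=1$ and

$$a(\lambda)w_0=\sum_{k\ge1}G_{0k}(\lambda)w_k,\tag{8}$$

$$(\lambda^2+\theta_l)w_l=\epsilon^2\sum_{k\ge0}G_{lk}(\lambda)w_k,\qquad l\ge1.\tag{9}$$

First, let $|\lambda-\mu|\le\epsilon^3$. Then $|\lambda^2+\theta_l|\ge1/4$, so (9) gives $w_l=O_R(\epsilon^2)$ for all $l\ge1$. Hence $|w_0|=1$, and (8) yields

$$a(\mu)=O_R(\epsilon^2).\tag{10}$$

Second, let $\lambda$ be within $\epsilon^3$ of $\pm(j+1)\mathrm i$, where $j\ge1$. As before, $w_l=O_R(\epsilon^2)$ for $l\ne0,j$, so $\max\{|w_0|,|w_j|\}=1$. Also $\lambda^2+\theta_j=O_R(\epsilon^3)$. Equation (8) and the $j$th equation of (9), divided by $\epsilon^2$, give

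$$\begin{bmatrix}a(\lambda)&-G_{0j}(\lambda)\\G_{j0}(\lambda)&G_{jj}(\lambda)\end{bmatrix}\begin{bmatrix}w_0\\w_j\end{bmatrix}=O_R(\epsilon).$$

Multiplication by the adjugate shows that this matrix has determinant $O_R(\epsilon)$. Replacing $\tilde v_j$ by $v_j$ and $\lambda$ by $\pm(j+1)\mathrm i$ changes the determinant by $O_R(\epsilon)$.

Every $v\in\mathcal V$ was listed twice. Therefore the polynomial

$$h_v(s)=a(s)\,v^TK(s)v+\big(e_0^TK(s)v\big)\big(v^TK(s)e_0\big)$$

is $O_R(\epsilon)$ at four points, which have modulus at most $n$ and mutual distances at least one. Its degree is at most three, so Lagrange interpolation gives $h_v(\mu)=O_R(\epsilon)$.

By (10), $G_{00}(\mu)=1-2\mathrm i+O_R(\epsilon^2)$. Define

$$y=\frac{K(\mu)e_0}{G_{00}(\mu)},\qquad z=\frac{K(\mu)^Te_0}{G_{00}(\mu)}.$$

Then $y_0=z_0=1$. Moreover, (10) and the bound on $h_v(\mu)$ give $(v^Ty)(v^Tz)=O_R(\epsilon)$. By the choice of $c_0$,

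$$\min\{|v^Ty|,|v^Tz|\}<1/4\qquad\forall\ v\in\mathcal V.\tag{11}$$

Apply (11) to $e_j$ and $e_j-e_0$. No number is within $1/4$ of both $0$ and $1$. So one of $y_j,z_j$ is within $1/4$ of $0$, and the other is within $1/4$ of $1$. Color $j$ according to which of them is near $1$.

If $E_l$ were monochromatic, then for $v=\mathbf 1_{E_l}-e_0$ the numbers $v^Ty,v^Tz$ would be within $3/4$ of $-1$ and $|E_l|-1$, in some order. This contradicts (11). □

The two lemmas give the first main result.

**Theorem 2.1.** *For every fixed integer $k\ge1$ there is a constant $C$ such that it is NP-hard to distinguish between the cases*

(a) *$f(\kappa)=0$ for some $\kappa$ with $\|\kappa\|\le n$;*

(b) *$f(\kappa)>n^{-C}$ for all $\kappa$ with $\|\kappa\|\le n^{k+1}$.*

*This holds with $B=I$, $D=0$, symmetric positive definite integer matrices $M,N$ with entries of modulus at most $n^C$, open-loop eigenvalues $\pm\mathrm i,\dots,\pm n\mathrm i$, and desired eigenvalues (7). In particular, approximating $g_*$ within the factor $n^k$ is strongly NP-hard.*

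*Proof.* Take $R=n^{k+1}$ and choose $C$ so that $n^C\ge\max\{2\epsilon^{-6},n^3\epsilon^{-4}\}$. The construction takes polynomial time. If the sets can be split, Lemma 2.3 gives (a). Otherwise Lemma 2.4 gives (b). □

**Remark 1.** Two consequences are worth stating.

- Suppose an algorithm always returned a gain with $\|\kappa\|\le n^k\sqrt{u_b}$ and with $f(\kappa)$ at most $\epsilon^{\rm tol}$ above the optimal value of (CP), in time polynomial in the input size and $1/\epsilon^{\rm tol}$. Then P = NP. Indeed, with $u_b=n^2$ and $\epsilon^{\rm tol}=\epsilon^6/2$, the proof of Lemma 2.4 turns its output into a splitting whenever one exists.
- By (3), minimum norm pole placement by unrestricted state feedback for first-order systems is also NP-hard to approximate within any polynomial factor. The Frobenius norm may be replaced by the spectral norm, since the two differ by a polynomial factor.

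## 3. Structures with two inputs

Most test problems in [2] have two inputs. This section shows that Lemma 1.2(a) does not extend to this case unless P = NP.

Given an instance $t_1,\dots,t_r$ of PARTITION with $r\ge2$, put

$$S=\sum_jt_j,\qquad L_j=2^{j+1}S,\qquad\omega_j^\pm=L_j\pm\frac{t_j}{L_j},\qquad\tau=\sum_j\Big(L_j^2+\frac{t_j^2}{L_j^2}\Big).$$

Consider a subset $W$ of the $2r$ numbers $\omega_j^\pm$ that contains $c_j\in\{0,1,2\}$ members of the $j$th pair. When $c_j=1$, let $\sigma_j$ be the sign of that member. Then

$$\sum_{\omega\in W}\omega^2-\tau=\sum_j(c_j-1)L_j^2+\sum_j(c_j-1)\frac{t_j^2}{L_j^2}+2\sum_{c_j=1}\sigma_jt_j.\tag{12}$$

Unless all $c_j=1$, the first sum on the right is a nonzero multiple of $16S^2$. The other two terms total at most $2S+1$ in modulus. Hence, if (12) has modulus less than one, then all $c_j=1$ and $\sum\sigma_jt_j=0$.

Let $n=3r+3$, and divide the indices into three groups.

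- The group $\mathcal I$ has $r$ indices, including $0$. Its values $\theta_j$ are $(\omega_1^+)^2,\dots,(\omega_{r-1}^+)^2$ and $\theta_0=\tau-\sum_{j<r}(\omega_j^+)^2$. They sum to $\tau$, and $|\sqrt{\theta_0}-L_r|<1$.
- The group $\mathcal J$ has $r+1$ indices. Its values $\theta_j$ are the squares of the remaining numbers $\omega_j^\pm$.
- The group $\mathcal L$ has $r+2$ indices. Its values $\theta_l$ are $(1/\epsilon)^2,\dots,((r+2)/\epsilon)^2$, with $\epsilon$ chosen below. The vectors $v_l$, $l\in\mathcal L$, list $\mathbf 1_{\mathcal I}$ and the vectors $e_j$, $j\in\mathcal J$.

Write $\chi_E=\prod_{j\in E}(s^2+\theta_j)$ and

$$q(s)=(s^2+2s+2)\prod_{j=1}^r\big(s^2+(\omega_j^+)^2\big)\big(s^2+(\omega_j^-)^2\big).$$

The desired eigenvalues are the roots of $q\chi_{\mathcal L}$. Thus only the pair $\pm\mathrm i\sqrt{\theta_0}$ is moved, to $-1\pm\mathrm i$.

Put $H=2L_r\ge n$. Each of $\chi_{\mathcal I},\chi_{\mathcal J},q$ has simple roots of modulus at most $H$, at mutual distances at least $1/H$. Let $R\ge H^{7n}$ be an integer, $T=R^n$ and $\epsilon=T^{-c_0}$. Use (4) with

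$$x_j=e_j\quad(j\in\mathcal I\cup\mathcal J),\qquad x_l=v_l+\epsilon e_l\quad(l\in\mathcal L),\qquad B=X^{-T}[\mathbf 1_{\mathcal I\cup\mathcal L}\ \ \mathbf 1_{\mathcal J}].$$

Each input drives its own group of modes, and the frequencies within each group are distinct. So the system is controllable. Denote the rows of $K(s)$ by $\phi(s)^T=\phi_0^T+s\phi_1^T$ and $\psi(s)^T$. Then

$$Q(s)=s^2I+\Theta-\mathbf 1_{\mathcal I\cup\mathcal L}\,\phi(s)^TX-\mathbf 1_{\mathcal J}\,\psi(s)^TX.\tag{13}$$

**Lemma 3.5.** *If $\sum\sigma_jt_j=0$ for some signs, then $g_*\le H^{7n}$.*

*Proof.* Let $a=\prod_j(s^2+(\omega_j^{\sigma_j})^2)$ and $b=q/a$. Expand in partial fractions:

$$\frac a{\chi_{\mathcal I}}=1-\sum_{j\in\mathcal I}\frac{\alpha_j}{s^2+\theta_j},\qquad\frac b{\chi_{\mathcal J}}=1-\sum_{j\in\mathcal J}\frac{\beta_j(s)}{s^2+\theta_j}.$$

The $\beta_j$ are real and of degree at most one. The $\alpha_j$ are real constants, because $a$ is even. By (12), the coefficient of $s^{2r-2}$ equals $\tau$ in both $a$ and $\chi_{\mathcal I}$. Hence $\sum\alpha_j=0$.

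Take $\phi=\sum\alpha_je_j$ and $\psi=\sum\beta_j(s)e_j$. Then $\phi^Tx_j=0$ for all $j\notin\mathcal I$, so (13) is block lower triangular in the order $\mathcal I,\mathcal L,\mathcal J$. By (6), its determinant is $a\chi_{\mathcal L}b=q\chi_{\mathcal L}$.

All residues of the two fractions have modulus at most $(2H)^{2n}H^{2n}$. Therefore $\|\kappa\|\le\sqrt{2n}\cdot2H(2H^2)^{2n}\le H^{7n}$. □

**Lemma 3.6.** *If $g_*\le R$, then $\sum\sigma_jt_j=0$ for some signs.*

*Proof.* Let $f(\kappa)=0$ and $\|\kappa\|\le R$. Fix $l\in\mathcal L$, put $\lambda=\mathrm i\sqrt{\theta_l}$, and choose $w$ with $Q(\lambda)w=0$ and $\|w\|_\infty=1$.

Row $l$ of (13) gives $\phi(\lambda)^TXw=0$. The other rows in $\mathcal I\cup\mathcal L$ then give $w_j=0$ for those indices. Since $1/\epsilon\le|\lambda|\le n/\epsilon$, the rows in $\mathcal J$ give

$$w_j=\frac{\psi(\lambda)^TXw}{\lambda^2+\theta_j}=O_T(\epsilon),\qquad j\in\mathcal J.$$

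So we may take $w_l=1$, and

$$\phi(\lambda)^T(v_l+\epsilon e_l)=-\sum_{j\in\mathcal J}w_j\,\phi(\lambda)^Te_j.\tag{14}$$

Division by $\lambda$ yields $\phi_1^Tv_l=O_T(\epsilon)$. This holds for every $l\in\mathcal L$, and the $e_j$ with $j\in\mathcal J$ are among the $v_l$. Hence $\phi(\lambda)^Te_j=O_T(1)$ for these $j$, and the right side of (14) is $O_T(\epsilon)$. Taking real parts in (14), we conclude that

$$\phi_0^Tv_l=O_T(\epsilon),\qquad\phi_1^Tv_l=O_T(\epsilon)\qquad\forall\ l\in\mathcal L.\tag{15}$$

Next, divide each row $l\in\mathcal L$ of $Q(s)$ by $\theta_l$. By (15), the result differs coefficientwise by $O_T(\epsilon)$ from a block lower triangular matrix with diagonal blocks $Q_{\mathcal{II}},I,Q_{\mathcal{JJ}}$. Its entries have coefficients $O_R(1)$, and its determinant is $q\prod_{l\in\mathcal L}(1+s^2/\theta_l)$. Put $a=\det Q_{\mathcal{II}}$ and $b=\det Q_{\mathcal{JJ}}$. Since $T=R^n\ge n!$, expansion of the determinant gives

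$$ab=q+O_T(\epsilon).$$

The discs of radius $R^{-3}$ about the roots of $q$ are disjoint. On their boundaries, $|q|\ge T^{-6}$ and $|ab-q|=O_T(\epsilon)$. By Rouché's theorem, each disc contains exactly one root of $ab$. There are no other roots, as the degrees agree. Since $a$ is real, its roots occupy a self-conjugate family of discs.

On the other hand, (6) gives

$$a(s)=s^{2r}-(\phi_1^T\mathbf 1_{\mathcal I})s^{2r-1}+(\tau-\phi_0^T\mathbf 1_{\mathcal I})s^{2r-2}+\cdots.$$

By (15), the roots of $a$ have sum $O_T(\epsilon)$, and their squares have sum $-2\tau+O_T(\epsilon)$. The first fact excludes the discs about $-1\pm\mathrm i$, since all other centers are purely imaginary. So the occupied centers are $\pm\mathrm i\omega$, where $\omega$ ranges over a subset $W$ of the $\omega_j^\pm$. The second fact gives

$$2\Big|\sum_{\omega\in W}\omega^2-\tau\Big|\le2r(2H+1)R^{-3}+O_T(\epsilon)<1.$$

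The conclusion follows from (12). □

**Theorem 3.2.** *For every fixed integer $k\ge1$, approximating $g_*$ within the factor $2^{n^k}$ is NP-hard for data written in binary. This holds for controllable systems with $p=2$, $D=0$ and symmetric positive definite $M,N$, when one conjugate pair is moved.*

*Proof.* Take $R=2^{n^k}H^{7n}$. The data have polynomial binary length and are computable in polynomial time. By Lemmas 3.5 and 3.6, $g_*\le H^{7n}$ if a partition exists, and $g_*>R$ otherwise. □

## 4. Well-conditioned mass and input matrices

We first solve one family of problems exactly. It has $2^{n-1}$ optimal gains, and a small change in $B$ turns the choice among them into MAX CUT.

For $n\ge3$ put

$$\nu_j=j^2+\tfrac12\quad(1\le j<n),\qquad\nu_0=n^2\prod_{j=1}^{n-1}\frac{j^2}{\nu_j},\qquad\theta_0=\nu_0-2,\qquad\delta=n^2-\theta_0.$$

Since $3/2\le\prod_j(1+1/(2j^2))\le e^{\pi^2/12}<3$, one has $\theta_0>0$ and $\delta\ge n^2/3$. The *reference problem* has the data

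$$M=I,\quad D=0,\quad N_0=\operatorname{diag}(\theta_0,1^2,\dots,(n-1)^2),\quad B_0=\operatorname{diag}(2,1,\dots,1),\tag{16}$$

and the desired eigenvalues $\pm\mathrm i,\dots,\pm n\mathrm i$. Only the frequency $\sqrt{\theta_0}$ is moved. For $y\in\mathbb R^{n-1}$, let $\kappa^y$ be the gain

$$K_1=\begin{bmatrix}0&-y^T\\y&0\end{bmatrix},\qquad K_2=-\tfrac12B_0.$$

In what follows, $j$ and $l$ range over $1,\dots,n-1$. If $|l-j|=d\ge1$, then $|l^2-j^2|\ge d(d+2)\ge3$. Hence

$$\sum_{l\ne j}\frac1{|l^2-j^2|}\le2\sum_{d\ge1}\frac1{d(d+2)}=\frac32.\tag{17}$$

Define $\xi_j>0$ by

$$\xi_j^2=\frac{n^2-\nu_j}{4\nu_j}\prod_{l\ne j}\Big(1-\frac1{2(l^2-j^2)}\Big).\tag{18}$$

By (17), the product lies between $1/4$ and $e^{3/4}$. Thus $1/(4n)\le\xi_j\le n$. Formula (18) adapts the classical reconstruction of a bordered diagonal matrix from interlacing spectra; see [7].

**Lemma 4.7.** *The least gain $g_0$ of the reference problem satisfies $g_0^2=\delta-(n+3)/4$. It is attained exactly by the $2^{n-1}$ gains $\kappa^y$ with $y_j=\pm\xi_j$. Moreover, every solution $\kappa$ satisfies*

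$$\|\kappa\|^2\ge g_0^2+\tfrac12\|\kappa-\kappa^y\|^2,\tag{19}$$

*where $y$ is the part of the first column of $K_1$ below the diagonal.*

*Proof.* By (3), the squares of the closed-loop eigenvalues have sum $\operatorname{tr}((B_0K_1)^2)-2\operatorname{tr}(N_0-B_0K_2)$. For a solution this equals $-2(\operatorname{tr}N_0+\delta)$, so

$$\tfrac12\operatorname{tr}\big((B_0K_1)^2\big)+\operatorname{tr}(B_0K_2)+\delta=0.$$

Write $K_1=\begin{bmatrix}\beta&z^T\\y&Z\end{bmatrix}$ and add the last expression to $\|\kappa\|^2$. Completing squares gives

$$\|\kappa\|^2=\delta-\frac{n+3}4+\|K_2+\tfrac12B_0\|_F^2+3\beta^2+\|y+z\|^2+\|Z\|_F^2+\tfrac12\operatorname{tr}(Z^2).$$

As $\operatorname{tr}(Z^2)\ge-\|Z\|_F^2$, this proves (19) with $\delta-(n+3)/4$ in place of $g_0^2$. It also shows that a solution has this squared norm exactly when it equals $\kappa^y$.

It remains to find the $y$ for which $\kappa^y$ is a solution. One has

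$$P_{\kappa^y}(s)=\begin{bmatrix}s^2+\nu_0&2sy^T\\-sy&\operatorname{diag}(s^2+\nu_j)\end{bmatrix}.\tag{20}$$

With $t=-s^2$, its determinant is $\varphi_y(t)\prod_j(\nu_j-t)$, where

$$\varphi_y(t)=\nu_0-t-2t\sum_j\frac{y_j^2}{\nu_j-t}.$$

So $\kappa^y$ is a solution exactly when $\varphi_y$ equals

$$\rho(t)=(n^2-t)\prod_j\frac{j^2-t}{\nu_j-t}.$$

The function $\rho(t)/t$ tends to $-1$ at infinity. Its poles are simple, with residue $\nu_0$ at $0$ and residue $2\xi_j^2$ at $\nu_j$. Hence $\rho=\varphi_\xi$, and the condition is $y_j^2=\xi_j^2$ for all $j$. □

The next lemma shows that nearly optimal solutions are close to optimal ones.

**Lemma 4.8.** *There is an absolute constant $c_1$ with the following property. If $\kappa$ solves the reference problem and $\|\kappa\|^2\le g_0^2+\eta$, where $0\le\eta\le n^{-c_1}$, then $\kappa$ is within $O_n(\sqrt\eta)$ of an optimal gain.*

*Proof.* By (19), $\|\kappa-\kappa^y\|\le\sqrt{2\eta}$. Also $\|y\|=O_n(1)$. Fix $l$, put $s=l\mathrm i$, and choose $w$ with $P_\kappa(s)w=0$ and $\|w\|_\infty=1$. Then $P_{\kappa^y}(s)w=O_n(\sqrt\eta)$. Since $|s^2+\nu_j|\ge1/2$, the lower rows of (20) give

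$$w_j=\frac{sy_j}{s^2+\nu_j}\,w_0+O_n(\sqrt\eta).$$

For large $c_1$, this and $\|w\|_\infty=1$ imply $1/|w_0|=O_n(1)$. The top row then gives $\varphi_y(l^2)=O_n(\sqrt\eta)$. As $\varphi_\xi(l^2)=0$, we obtain

$$\sum_j\frac{y_j^2-\xi_j^2}{j^2-l^2+1/2}=O_n(\sqrt\eta),\qquad l=1,\dots,n-1.$$

The matrix of this linear system has diagonal entries $2$. By (17), the moduli of the other entries in each row sum to at most $\frac65\cdot\frac32=\frac95$. Its inverse therefore has $\infty$-norm at most $5$. Thus $y_j^2-\xi_j^2=O_n(\sqrt\eta)$, and $\xi_j\ge1/(4n)$ yields $|y_j|-\xi_j=O_n(\sqrt\eta)$. □

**Theorem 4.3.** *Deciding whether (CP) has optimal value zero is strongly NP-hard, even if $M=I$, $D=0$, $N$ is diagonal and positive definite, $B$ is symmetric positive definite with condition number at most $3$, and one conjugate pair is moved.*

*Proof.* Consider a graph on $\{1,\dots,n-1\}$ with $m$ edges, adjacency matrix $\mathcal A$ and maximum cut size $h_*$. Put $F_{jl}=\mathcal A_{jl}/(\xi_j\xi_l)$ and $\epsilon=n^{-c_0}$. Round the entries of $F$ down to multiples of $\epsilon$ to obtain $\tilde F$. Round $\theta_0$ down to a multiple of $\epsilon^2$ to obtain $\tilde\theta_0$. In (16), replace $N_0$ and $B_0$ by

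$$N=\operatorname{diag}(\tilde\theta_0,1^2,\dots,(n-1)^2),\qquad B=\operatorname{diag}(2,\ I-\epsilon\tilde F),$$

and keep the desired eigenvalues. These data are computable in polynomial time and have polynomially bounded numerators and denominators. Since $F=O_n(1)$, they have the stated properties.

The solutions $\kappa'$ of the new problem correspond bijectively to the solutions $\kappa$ of the reference problem through

$$BK_1'=B_0K_1,\qquad N-BK_2'=N_0-B_0K_2.$$

Let $\hat F=\operatorname{diag}(0,F)$. Then $B^{-1}B_0=I+\epsilon\hat F+O_n(\epsilon^2)$. If one of $\kappa,\kappa'$ is $O_n(1)$, then so is the other, and

$$\|\kappa'\|^2=\|\kappa\|^2+2\epsilon\operatorname{tr}\big(K_1^T\hat FK_1+K_2^T\hat FK_2\big)+O_n(\epsilon^2).\tag{21}$$

At the optimal reference gain with $y_j=\sigma_j\xi_j$, the trace equals

$$y^TFy+\tfrac14\operatorname{tr}F=\sigma^T\mathcal A\sigma=2m-4\operatorname{cut}(\sigma).$$

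Hence the least gain of the new problem satisfies $g_*^2\le g_0^2+4\epsilon(m-2h_*)+O_n(\epsilon^2)$.

Conversely, let $\kappa'$ be optimal. By this upper bound and (21), the corresponding $\kappa$ has $\|\kappa\|^2\le g_0^2+O_n(\epsilon)$. By Lemma 4.8, it is within $O_n(\sqrt\epsilon)$ of an optimal reference gain. So the trace in (21) is at least $2m-4h_*-O_n(\sqrt\epsilon)$. Since also $\|\kappa\|\ge g_0$, the two bounds give

$$g_*^2=g_0^2+4\epsilon(m-2h_*)+O_n(\epsilon^{3/2}).\tag{22}$$

For large $c_0$, the error term has modulus below $\epsilon$. Given an integer $1\le h\le m$, let $u_b$ be a multiple of $\epsilon$ nearest to $g_0^2+4\epsilon(m-2h+1)$. By (22), $g_*^2\le u_b$ holds exactly when $h_*\ge h$. □

**Remark 2.** The absence of damping is inessential. For $\alpha>0$, replace $(M,0,N)$ by $(M,2\alpha M,N+\alpha^2M)$ and subtract $\alpha$ from the desired eigenvalues. The substitution $s\mapsto s+\alpha$ shows that solutions correspond through $(K_1,K_2)\mapsto(K_1,K_2+\alpha K_1)$. So $g_*$ changes by a factor of at most $1+\alpha$. Take $\alpha=1$ in Sections 2 and 3, and $\alpha=\epsilon^2$ in Section 4. All three hardness results for $g_*$ then hold with positive definite damping and with both spectra in the open left half-plane.

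## 5. Examples

Two exact examples compare $g_*$ with the least gain $g_{\rm ev}$ without spill-over.

**Example 5.1.** For $L>0$, let $B=I$, $D=0$ and

$$M=\begin{bmatrix}1&0&L\\0&1&-L\\L&-L&3L^2\end{bmatrix},\qquad N=\begin{bmatrix}1&0&L\\0&4&-4L\\L&-4L&14L^2\end{bmatrix}.$$

This is (4) with $\Theta=\operatorname{diag}(1,4,9)$ and mode shapes $e_0$, $e_1$ and $e_1-e_0+e_2/L$. The pair $\pm\mathrm i$ is to be moved to $-1\pm\mathrm i$. By (6), the gain $K(s)=-(2s+1)e_0(e_0+e_1)^T$ does this, with norm $\sqrt{10}$.

A gain without spill-over has the form $K(s)=c(s)\,[1\ \ 0\ \ L]$, and (6) forces $e_0^Tc(s)=-(2s+1)$. Hence $g_{\rm ev}^2=5(1+L^2)$. The ratio $g_{\rm ev}/g_*$ is therefore unbounded already for three degrees of freedom.

**Example 5.2.** For $n=3$, the reference problem has $N_0=\operatorname{diag}(10/3,1,4)$ and $B_0=\operatorname{diag}(2,1,1)$. Formula (18) gives $\xi_1^2=25/24$ and $\xi_2^2=7/24$. Each of the four optimal gains has squared norm $25/6$ and yields the polynomial $s^6+14s^4+49s^2+36$.

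For general $n$, a gain that vanishes on the retained mode shapes $e_1,\dots,e_{n-1}$ makes the pencil triangular. The least norm of such a solution is $\delta/2$, whereas $g_0<\sqrt\delta$. So the ratio exceeds $n/\sqrt{12}$, although $M=I$ and $B_0$ has condition number two.

TABLE 1. Least squared norms of the feedback controllers

| | Eigenvalues retained | Eigenvalues and eigenvectors retained |
|---|---|---|
| Example 5.1 | at most $10$ | $5(1+L^2)$ |
| Example 5.2, $n=3$ | $25/6$ | $289/36$ |
| Example 5.2, any $n\ge3$ | $\delta-(n+3)/4$ | $\delta^2/4$ |

## Conclusion

Problem (CP) lets the retained eigenvalues change their eigenvectors. When a single pair is moved, this has the following consequences.

- The least gain can be smaller than the least gain without spill-over by an arbitrarily large factor.
- Unless P = NP, it cannot be approximated in polynomial time within any polynomial factor, for fully actuated structures or for structures with two inputs.
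- The exact decision problem remains strongly NP-hard with unit masses and a well-conditioned input matrix.

These are worst-case statements, consistent with the good performance of local methods on the test problems of [2]. They leave open whether the class in Theorem 4.3 admits a constant-factor approximation, and whether the two-input problem is strongly NP-hard.
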